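# A sharp cube-root correction to the Chebyshev rate for operator GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gilles and Townsend introduced operator versions of the conjugate gradient (CG) method and GMRES for two-point boundary value problems, preconditioned by indefinite integration. For pure diffusion, their CG method obeys the Chebyshev bound $2\rho^k$. We determine how much of this bound survives for GMRES when convection is present. For every uniquely solvable problem with bounded real coefficients and nonconstant, uniformly positive diffusion, the relative residual is at most $\rho^k\exp((\Gamma+o(1))k^{1/3})$ with an explicit constant $\Gamma$. Neither the exponent $1/3$ nor the constant can be improved: equality holds for problems with smooth coefficients and right-hand side $f=1$. We also give problems with polynomial diffusion of degree $m\ge3$ for which the loss against $\rho^k$ is $\exp(\Theta(k^{(m-2)/(3m-2)}))$.

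## 1. Introduction

Krylov methods can be applied to a differential operator without first discretizing it. Gilles and Townsend [5] developed practical solvers of this kind for the boundary value problem (BVP)

$$-(au')'+bu'+cu=f\quad\text{on }(-1,1),\qquad u(\pm1)=0. \tag{1.1}$$

We assume throughout that $a,b,c\in L^\infty$ and $f\in L^2$ are real, that (1.1) has a unique weak solution for every $f$, and that

$$0<\alpha=\operatorname{ess\,inf}a<\beta=\operatorname{ess\,sup}a .$$

We write $\Delta=\beta-\alpha$, $\kappa=\beta/\alpha$, and $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

The preconditioner in [5] is $(\mathcal Rv)(x)=\int_{-1}^xv$, with adjoint $(\mathcal R^*v)(x)=\int_x^1v$. Let $\Pi$ be the orthogonal projection of $L^2$ onto the space $\mathcal W_0$ of functions with zero mean. With $u=\mathcal Rv$ and $v\in\mathcal W_0$, the weak form of (1.1) becomes

$$\mathcal Tv=r_0,\qquad \mathcal Tv=\Pi\big(av+\mathcal R^*(bv+c\,\mathcal Rv)\big),\qquad r_0=\Pi\mathcal R^*f.$$

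In exact arithmetic, the GMRES residual norms and their worst case are

$$\|r_k\|=\min_{\deg p\le k,\ p(0)=1}\|p(\mathcal T)r_0\|,\qquad E_k=\sup_{0\ne r_0\in\mathcal W_0}\frac{\|r_k\|}{\|r_0\|}.$$

Here $\|\cdot\|$ is the $L^2$ norm. We may allow complex polynomials, because taking real parts of the coefficients does not increase the residual.

If $b=c=0$, Chebyshev polynomials give $E_k\le2\rho^k$, and the same bound holds for the relative CG error in the energy norm [5, Sec. 2.4]. No rate is proved for GMRES in [5, Sec. 4.1]. The lower-order terms perturb $\mathcal T$ by a compact operator, so one might hope that they cost only a constant or a power of $k$. To see that they can cost more, consider

$$-(au')'+u'=1,\qquad a(x)=1+\max(-x,0).$$

We prove that the residuals for this problem satisfy

$$\|r_k\|=(3-2\sqrt2)^k\exp\Big(\big(\tfrac{3}{\sqrt2}+o(1)\big)k^{1/3}\Big). \tag{1.2}$$

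The example raises three questions.

**Problem 1.1.** How large can the loss be? We show that $E_k\le\rho^k\exp((\Gamma+o(1))k^{1/3})$ (Theorem 2.6), where

$$\Gamma=\frac32\Big(\sqrt\kappa\,\mu^{2/3}+\frac{\nu^{2/3}}{\sqrt\kappa}\Big),\qquad \mu=\frac1\Delta\int_{\{a=\alpha\}}|b|\,dx,\qquad \nu=\frac1\Delta\int_{\{a=\beta\}}|b|\,dx. \tag{1.3}$$

**Problem 1.2.** Can GMRES avoid the loss by adapting to the right-hand side? Let $b>0$ be constant and $c=0$. We show that $E_k$ attains the bound whenever the essential range of $a$ is $[\alpha,\beta]$ (Theorem 3.4). If $a$ is Lipschitz with $-b\le a'\le0$, then every fixed $f$ with $\operatorname{ess\,inf}f>0$ attains it (Theorem 3.5).

**Problem 1.3.** Do analytic coefficients remove the loss? They reduce it. If the global extrema of $a$ have order at most $m$, where $m\ge3$, then the exponent $1/3$ drops to $(m-2)/(3m-2)$ (Theorem 2.4). This exponent is attained by a polynomial $a$ with $f=1$ (Theorem 3.7).

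The closest earlier results concern general compact perturbations. Nevanlinna's theory of the optimal reduction factor [9] gives $E_k\le\rho^ke^{o(k)}$, without identifying the correction. Blechta's extension [2] of Moret's bound [8] gives a polynomial correction, but to the slower rate $(\kappa-1)/(\kappa+1)$. The link between the range of $a$ and the spectrum of a Laplace-preconditioned operator is studied in [10]. Recent superlinear bounds for convection–diffusion problems [4] use the whole diffusion term as the preconditioner, which reduces $[\alpha,\beta]$ to a point. Residual polynomials for an interval and a sequence of real points are studied in [3], in a regime where Szegő–Widom asymptotics hold. We are not aware of an earlier determination of the correction for (1.1).

Our proofs borrow three ideas. Cancelling the poles of a resolvent with a scalar analytic function follows the complex-analytic approach of Nevanlinna and Hyvönen [7, 9]. Taking the polynomial part of a weighted power of a conformal map goes back to Faber and Widom [11]. The model problem in Section 2.4 is a local form of the constrained equilibrium problems that Beckermann and Kuijlaars used for CG [1].

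The intuition is as follows. Where $a$ is flat, convection produces eigenvalues at distance about $1/j$ from an endpoint of $[\alpha,\beta]$. Removing the $j$th one costs a factor of about $\exp(Cj^{-1/2})$. A good polynomial of degree $k$ removes about $k^{2/3}$ of them and treats the rest as a continuum, for a total cost of $\exp(Ck^{1/3})$.

Section 2 proves the upper bounds and Section 3 proves the lower bounds. The letter $C$ denotes positive constants that may depend on the BVP but not on $k$, and $t^\pm=\max(\pm t,0)$.

## 2. Upper bounds for the operator GMRES method

We work in the variable

$$\xi=\sqrt{\frac{\alpha-z}{\beta-z}},\qquad z=\frac{\alpha-\beta\xi^2}{1-\xi^2}.$$

It maps the complement of $[\alpha,\beta]$ in the Riemann sphere onto $\mathbb H=\{\operatorname{Re}\xi>0\}$, and we regard functions of $z$ as functions of $\xi$ without changing notation. The points $z=\infty$ and $z=0$ correspond to $\xi=1$ and $\xi_0=\kappa^{-1/2}$. The symmetry $\xi\mapsto1/\xi$ exchanges the endpoints, and

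$$\frac1{\alpha-z}=\frac{\xi^{-2}-1}{\Delta},\qquad\frac1{z-\beta}=\frac{\xi^{2}-1}{\Delta}. \tag{2.1}$$

The Green's function of the interval is $g(\xi)=\log|(1+\xi)/(1-\xi)|$. It satisfies $g(1/\xi)=g(\xi)$, $g(\xi_0)=-\log\rho$, and

$$0\le g(\xi)\le\frac{2\operatorname{Re}\xi}{|1-\xi|^2},\qquad g(\xi)=2\operatorname{Re}\xi+O(|\xi|^3)\quad(\xi\to0). \tag{2.2}$$

### 2.1. A bound on the resolvent

For $z\notin[\alpha,\beta]$, define

$$q=\frac1{a-z},\qquad Q=1+\int_{-1}^1|q|\,dx,\qquad W=\int_{-1}^1(b\operatorname{Re}q)^+dx+(1+\|c\|_{L^1})\sqrt Q .$$

**Lemma 2.1.** *There is a function $D$, analytic off $[\alpha,\beta]$ and at infinity, such that $D(0)\ne0$ and $D(z)(\mathcal T-z)^{-1}$ extends analytically to $\mathbb C\setminus[\alpha,\beta]$. Moreover,*

$$|D(z)|+\|D(z)(\mathcal T-z)^{-1}\|\le C\big(1+\operatorname{dist}(z,[\alpha,\beta])^{-1}\big)^3e^{W(z)}.$$

*Proof.* Put $u=\mathcal Rv$ and $\sigma=(a-z)v-r$. The equation $(\mathcal T-z)v=r$ in $\mathcal W_0$ is equivalent to

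$$\begin{pmatrix}u\\ \sigma\end{pmatrix}'=\begin{pmatrix}0&q\\ c&bq\end{pmatrix}\begin{pmatrix}u\\ \sigma\end{pmatrix}+qr\begin{pmatrix}1\\ b\end{pmatrix},\qquad u(\pm1)=0.$$

Let $X(x,s)$ be the transfer matrix of the homogeneous system, and let $D=e_1^TX(1,-1)e_2$. Both are analytic in $z$, including at infinity. A finite zero of $D$ is an eigenvalue of $\mathcal T$, so $D(0)\ne0$.

Apply Gronwall's inequality to $(u/\sqrt Q,\sigma)$. For $s\le x$, this gives

$$\|X(x,s)\|\le\sqrt Q\exp\int_s^x\omega,\qquad \omega=(b\operatorname{Re}q)^++\frac{|q|}{\sqrt Q}+|c|\sqrt Q .$$

Here $\int_{-1}^1\omega\le W$. Liouville's formula gives $|\det X(x,s)|\le\exp\int_s^x\omega$.

When $D\ne0$, variation of constants shows that

$$D\cdot(u,\sigma)^T(x)=\int_{-1}^1K(x,s)\,q(s)r(s)\,(1,b(s))^T\,ds,$$

where

$$K(x,s)=\mathbf 1_{s<x}\,D\,X(x,s)-X(x,-1)e_2e_1^TX(1,s).$$

For $x<s$, we immediately have $\|K\|\le Qe^W$. For $s<x$, write $X=X(x,s)$ and $N=X(s,-1)e_2e_1^TX(1,x)$. Then $D=\operatorname{tr}(NX)$, and since the matrices are $2\times2$,

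$$K=X\big(\operatorname{tr}(NX)I-NX\big)=X\operatorname{adj}(NX)=(\det X)\operatorname{adj}N .$$

The intervals $(-1,s)$, $(s,x)$, and $(x,1)$ each contribute once, so again $\|K\|\le Qe^W$. The kernel $K$ is analytic in $z$, and the result follows from $v=q(\sigma+r)$. ∎

### 2.2. From harmonic majorants to residual polynomials

For small $\delta>0$, let

$$G_\delta=\{\xi:\operatorname{Re}\xi>\delta^3(|\xi|^4+|\xi|^{-2})\}.$$

In the coordinate $\log\xi=t+i\theta$ with $|\theta|<\pi/2$, this is the convex set $\cos\theta>2\delta^3\cosh3t$. It is invariant under $\xi\mapsto1/\xi$. On its closure, $\delta\le|\xi|\le1/\delta$ and $\operatorname{Re}\xi\ge\delta^3$.

For $s\in[\alpha,\beta]$, put

$$y=y(s)=\min\Big\{\frac{s-\alpha}{\beta-s},\frac{\beta-s}{s-\alpha}\Big\}^{1/2}\in[0,1].$$

If $s\le(\alpha+\beta)/2$, then

$$\frac1{s-z}=\frac{1+y^2}{\Delta}\Big(\frac{1+y^2}{\xi^2+y^2}-1\Big). \tag{2.3}$$

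For the other values of $s$, replace $\xi$ by $1/\xi$ and change the sign. In particular, $\operatorname{dist}(z,[\alpha,\beta])\ge\delta^6/C$ on $\overline{G_\delta}$.

We also use domains obtained by cutting $G_\delta$ along at most four radial slits. These start at $0$ or $\infty$ and stay outside the annulus $\xi_0/2<|\xi|<2/\xi_0$. Both sides of a slit count as boundary.

**Lemma 2.2.** *Let $1/k\le\delta=\delta_k\to0$, and let $G$ be $G_\delta$, possibly with such slits. Suppose that $h=\operatorname{Re}H$, where $H$ is analytic in $G$ and continuous up to its boundary. If $kg+W\le h$ on $\partial G$ and $h(\xi_0)\le o(k)$, then for large $k$,*

$$E_k\le Ck^{19}\rho^ke^{h(\xi_0)}.$$

*Proof.* The function

$$F=\Big(\frac{1+\xi}{1-\xi}\Big)^kD\,e^{-H}$$

has a pole of order at most $k$ at $z=\infty$. Let $p$ be its polynomial part there, so that $F-p=O(1/z)$.

Let $\gamma$ be the image of $\partial G$ in the $z$-plane. Since $\partial G$ stays away from $1$ and $\xi_0$, the contour $\gamma$ is bounded and stays away from $0$. Its length is $O(\log k)$, because $dz/d\log\xi$ is bounded on $\partial G$.

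In Cauchy's formulas for $p(\mathcal T)$ and $p(0)$ on a large circle, we can replace $p$ by $F$. Lemma 2.1 lets us deform the circle to $\gamma$, which gives

$$p(\mathcal T)=\frac1{2\pi i}\int_\gamma F(z)(z-\mathcal T)^{-1}dz,\qquad p(0)=F|_{z=0}+\frac1{2\pi i}\int_\gamma\frac{F(z)}z\,dz .$$

Both integrands are $O(\delta^{-18})$, so both integrals are $O(k^{19})$. At $z=0$ we have $|F|=|D(0)|\rho^{-k}e^{-h(\xi_0)}$, which grows at least exponentially. The polynomial $p/p(0)$ therefore gives the bound. ∎

The next lemma supplies the majorants. Define

$$L_\delta(y)=\frac{1+\log(1+y/\delta)}{y+\delta}.$$

Note that $\delta L_\delta(y)\le1$, and that $\delta L_\delta(y)\to0$ as $\delta\to0$ for each $y>0$.

**Lemma 2.3.** *For small $\delta$ and measurable $A\subseteq(-1,1)$, there are nonnegative harmonic functions $h_0$ and $h_A$ on $\mathbb H$ with the following properties, where $C$ is independent of $\delta$:*

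1. *$g\le h_0$ on $\partial G_\delta$, and $h_0(\xi_0)\le C\delta^2$.*
2. *$\int_A|q|\,dx\le h_A$ on $\overline{G_\delta}$, and $h_A(\xi_0)\le C\int_AL_\delta(y(a(x)))\,dx$.*

*Proof.* For $\tau>0$, let $P_{y,\tau}(\xi)=\operatorname{Re}\,(\xi-iy+\tau)^{-1}$. Then

$$P_{y,\tau}(\xi)\ge\frac{\tau}{(|\xi-iy|+\tau)^2},\qquad P_{y,\tau}(\xi_0^{\pm1})\le\sqrt\kappa .$$

On the part of $\partial G_\delta$ where $|\xi|\le1$, we have $\operatorname{Re}\xi\le2\delta^3/|\xi|^2\le2\delta$. Hence (2.2) gives $g\le64\delta^2P_{0,\delta}$ there. By symmetry, we can take $h_0=64\delta^2(P_{0,\delta}(\xi)+P_{0,\delta}(1/\xi))$.

For the second statement, fix $y\in[0,1]$ and put $Y=y+\delta$. We claim that on $\overline{G_\delta}$,

$$\frac1{|\xi^2+y^2|}\le\frac{16}Y\sum_\pm\ \sum_{0\le j\le2+3\log_2(Y/\delta)}P_{\pm y,\,2^{-j}Y}(\xi). \tag{2.4}$$

We may assume that $\operatorname{Im}\xi\ge0$. With $t=|\xi-iy|$, we then have $|\xi+iy|\ge\max(t,Y/2)$.

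If $t\ge Y$, the left side of (2.4) is at most $t^{-2}\le4P_{y,Y}/Y$.

If $t<Y$, then $|\xi|<2Y$, so $t\ge\operatorname{Re}\xi\ge\delta^3/(4Y^2)$. Some $\tau=2^{-j}Y$ in the sum therefore satisfies $\tau/2<t\le\tau$. The left side is at most $2/(Yt)\le16P_{y,\tau}/Y$, which proves (2.4).

By (2.3) and (2.4), the function $1/|s-z|$ has a positive harmonic majorant whose value at $\xi_0$ is at most $CL_\delta(y(s))$. Setting $s=a(x)$ and integrating over $A$ gives $h_A$. ∎

### 2.3. Diffusion coefficients with extrema of finite order

These lemmas already give the correct exponents.

**Theorem 2.4.** *Suppose that $|\{a<\alpha+t\}|+|\{a>\beta-t\}|\le Ct^{1/m}$ for all $t>0$ and some $m\ge1$. Then for $k\ge2$,*

$$\log\frac{E_k}{\rho^k}\le\begin{cases}C\log k,&m<2,\\ C\log^2k,&m=2,\\ Ck^{(m-2)/(3m-2)},&m>2.\end{cases}$$

*Proof.* Let $I=(-1,1)$. Since $W\le CQ$, we can use $h=kh_0+C(1+h_I)$ and $G=G_\delta$ in Lemma 2.2. The hypothesis gives $|\{x:y(a(x))<\tau\}|\le C\tau^{2/m}$. Splitting the values of $y$ dyadically, we find that

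$$h(\xi_0)\le C+Ck\delta^2+C\sum_{0\le j\le1+\log_2(1/\delta)}(1+j)(2^j\delta)^{2/m-1}.$$

In the three cases, the sum is $O(\log(1/\delta))$, $O(\log^2(1/\delta))$, and $O(\delta^{2/m-1})$. Take $\delta=k^{-1/2}$ if $m\le2$, and $\delta=k^{-m/(3m-2)}$ otherwise. ∎

If $a$ is analytic on $[-1,1]$, the hypothesis holds with $m$ equal to the largest order of a zero of $a-\alpha$ or $\beta-a$ on that interval. The experiments in [5, Sec. 4.1] use $a=e^x$, for which $m=1$ and the loss is at most polynomial.

### 2.4. A model problem at the endpoints

The sharp constant comes from an explicit function, which we use in both the upper and the lower bound. Fix $\eta\in[1/2,1)$ and define

$$\zeta=w^\eta(1+w^2)^{(1-\eta)/2},\qquad w\in\mathbb H.$$

The derivative

$$\frac{d\log\zeta}{dw}=\frac\eta w+\frac{1-\eta}2\Big(\frac1{w+i}+\frac1{w-i}\Big)=\frac{w^2+\eta}{w(w^2+1)} \tag{2.5}$$

has positive real part on the convex set $\mathbb H$, and $|\operatorname{Im}\log\zeta|<\pi/2$. Hence the map is injective.

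As $\tau$ increases from $0$ to $1$, the point $\zeta(i\tau)$ moves out along the ray $\arg\zeta=\eta\pi/2$, turns at $\tau=\sqrt\eta$, and returns to $0$. For $\tau>1$ it moves up the imaginary axis. The map is therefore conformal from $\mathbb H$ onto $\mathbb H\setminus S$, where $S$ consists of two segments on the *rays* $\arg\zeta=\pm\eta\pi/2$.

Writing $w=w(\zeta)$ for the inverse map, define

$$V=\operatorname{Re}\Big(w-\frac\eta w\Big),\qquad d=\eta\,(\operatorname{Re}\zeta^{-1/\eta})^+,\qquad U=V+d,$$

with $V=0$ on $S$. The rays divide $\mathbb H$ into three sectors, and $d$ is positive exactly in the middle one.

**Lemma 2.5.** *These functions have the following properties.*

1. *$V$ is continuous and superharmonic in $\mathbb H$, and $V\ge0$ on the rays.*
2. *As $\zeta\to\infty$, we have $V=\operatorname{Re}\big(\zeta-\frac{1+\eta}{2\zeta}\big)+O(|\zeta|^{-3})$. The same holds for $U$ with error $O(|\zeta|^{-1/\eta})$.*
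3. *$U$ is continuous on $\overline{\mathbb H}$, harmonic off the rays, and zero on the imaginary axis. Moreover, $U\le\operatorname{Re}\zeta$.*

*Proof.* By (2.5), the derivative of $w-\eta/w$ with respect to $\log\zeta$ is $w+1/w$. This has positive real part, so $V$ increases along the rays beyond the tips of $S$, where it vanishes.

An interior point of the upper segment has preimages $i\tau_1$ and $i\tau_2$ with $\tau_1<\tau_2$, and $i\tau_1$ corresponds to the side facing the middle sector. As $\theta=\arg\zeta$ increases across the segment, $\partial V/\partial\theta$ drops from $1/\tau_1-\tau_1$ to $1/\tau_2-\tau_2$. Thus $V$ is superharmonic there, and likewise on the lower segment. The tips are removable because $V$ is continuous. This proves the first statement.

The second statement follows from $w=\zeta-(1-\eta)/(2\zeta)+O(|\zeta|^{-3})$.

For the third, continuity needs checking only at $0$. In the outer sectors, $w\to\pm i$ and $d=0$. In the middle sector, $w\to0$ and $\zeta^{-1/\eta}=1/w+O(w)$. In both cases $U\to0$.

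Finally, the maximum principle in the $w$-plane gives $\operatorname{Re}w\le\operatorname{Re}\zeta$, so $V\le\operatorname{Re}\zeta$. Hence $U-\operatorname{Re}\zeta\le0$ on the boundary of each sector. This function is harmonic in each sector and tends to $0$ at infinity, so it is nonpositive. ∎

### 2.5. General diffusion coefficients

**Theorem 2.6.** *Under the standing assumptions on (1.1), and with $\Gamma$ as in (1.3),*

$$E_k\le\rho^k\exp\big((\Gamma+o(1))k^{1/3}\big).$$

*Proof.* Take $\eta=1/2$. If $\mu>0$, set $\ell=(\mu/k)^{1/3}$ and

$$h_\alpha(\xi)=2k\operatorname{Re}\xi-2k\ell\,V(\xi/\ell).$$

This function is harmonic off the slits $\ell S$. Lemma 2.5 and (2.2) give

$$h_\alpha\ge\mu(\operatorname{Re}\xi^{-2})^+\ \text{ on }\mathbb H,\qquad h_\alpha\ge kg-C\ \text{ on }\ell S,\qquad h_\alpha(\xi_0)=\tfrac32\sqrt\kappa\,\mu^{2/3}k^{1/3}+o(1).$$

If $\mu=0$, take $h_\alpha=0$ and no slits. Define $h_\beta$ and its slits in the same way, using $\nu$ and $1/\xi$.

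Fix $\varepsilon>0$, put $\delta=\varepsilon k^{-1/3}$, and let $G$ be $G_\delta$ with these slits removed. Since $\operatorname{Re}\xi^{\pm2}=0$ on all the slits, we have

$$kg+\mu(\operatorname{Re}\xi^{-2})^++\nu(\operatorname{Re}\xi^2)^+\le kh_0+h_\alpha+h_\beta+C\quad\text{on }\partial G. \tag{2.6}$$

It remains to bound $W$. For real $t$,

$$(bt)^+=|b|\,t^+-b^-t=|b|\,(-t)^++b^+t .$$

We use the first form on $\{a=\alpha\}$ and the second on $\{a=\beta\}$. By (2.1), these two sets contribute at most

$$\mu(\operatorname{Re}\xi^{-2})^++\nu(\operatorname{Re}\xi^2)^++h_1$$

to $\int(b\operatorname{Re}q)^+$. Here $h_1$ is a fixed linear combination of the harmonic functions $\operatorname{Re}\,(\alpha-z)^{-1}$ and $\operatorname{Re}\,(\beta-z)^{-1}$.

The set $A=\{\alpha<a<\beta\}$ contributes at most $\|b\|_\infty h_A$. By Lemma 2.3 and dominated convergence, $h_A(\xi_0)=o(1/\delta)$.

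With $I=(-1,1)$, we also have $\sqrt Q\le\sqrt\delta\,(1+h_I)+1/\sqrt\delta$. This majorant is $O(\delta^{-1/2})$ at $\xi_0$.

Adding these bounds to (2.6) gives a function $h$ that satisfies the hypotheses of Lemma 2.2, with

$$h(\xi_0)\le(\Gamma+C\varepsilon^2+o(1))k^{1/3}.$$

Here $C$ does not depend on $\varepsilon$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

## 3. Lower bounds for the operator GMRES method

In this section $b>0$ is constant and $c=0$. Then $\mathcal Tv=\Pi(av-b\mathcal Rv)$. This operator is invertible, because $\langle\mathcal Tv,v\rangle=\int av^2$ for real $v\in\mathcal W_0$. Define

$$\Lambda(z)=b\int_{-1}^1\frac{dx}{a(x)-z},\qquad Z=\{z\in\mathbb C\setminus[\alpha,\beta]:e^{\Lambda(z)}=1\}.$$

Here $D=(e^\Lambda-1)/b$, so $Z$ is the set of eigenvalues off the interval. It is bounded, since $0<|\Lambda|<2\pi$ for large $z$. On $Z$ we have $\operatorname{Re}\Lambda=0$, and hence $\alpha<\operatorname{Re}z<\beta$.

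We say that $\xi\to0$ *nontangentially* if $|\arg\xi|$ stays bounded away from $\pi/2$. In that case $|s-z|\ge|\xi|^2/C$ for all $s\in[\alpha,\beta]$. Dominated convergence then gives

$$\int_{\{a>\alpha\}}|q|\,dx=o(|\xi|^{-2}),\qquad\Lambda=(\mu+o(1))\,\xi^{-2}. \tag{3.1}$$

The same statements hold at $\beta$, with $1/\xi$, $-\Lambda$, $\nu$, and $\{a<\beta\}$ in place of $\xi$, $\Lambda$, $\mu$, and $\{a>\alpha\}$.

### 3.1. Polynomials that are small on the spectrum

Let $F_k$ be polynomials in $z$ of degree at most $k$, with $|F_k|\le1$ on $[\alpha,\beta]$. Fix $\eta\in[1/2,1)$.

We say that $(F_k)$ is *constrained at $\alpha$ with strength $M>0$* if there is an analytic function $\lambda$ on $\mathbb H$ with two properties:

- $\lambda=(M+o(1))\xi^{-1/\eta}$ as $\xi\to0$ nontangentially.
- $\sup_k\log^+|F_k|=o(|\xi|^{-1/\eta})$ as $\xi\to0$ nontangentially through the roots of $e^\lambda=1$.

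Constraints at $\beta$ are defined using $1/\xi$, and strength $0$ imposes no condition. The length scale associated with $M$ is

$$\ell=\Big(\frac{M}{2\eta k}\Big)^{\eta/(1+\eta)}.$$

We need the following standard facts [6, Thm. 4.1.9]. Let $(\phi_k)$ be a sequence of subharmonic functions on a domain that is locally uniformly bounded above. Then either $\phi_k\to-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $\phi$. Along such a subsequence,

$$\limsup_k\,\sup_K(\phi_k-h)\le\sup_K(\phi-h) \tag{3.2}$$

for every compact $K$ and every continuous $h$.

**Lemma 3.1.** *Suppose that $(F_k)$ is constrained at $\alpha$ with strength $M>0$, and put $n=2k\ell$. Then at $\xi=\ell\zeta$,*

$$\log|F_k|\le n\,(U(\zeta)+o(1)),$$

*uniformly for $\zeta$ in bounded subsets of $\overline{\mathbb H}$.*

*Proof.* Let $f_k(\zeta)$ be the value of $F_k$ at $\xi=\ell\zeta$, and put $\phi_k=n^{-1}\log^+|f_k|$. The maximum principle gives $\log|F_k|\le kg$. By (2.2),

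$$0\le\phi_k\le\operatorname{Re}\zeta\,/\,|1-\ell\zeta|^2. \tag{3.3}$$

Let $\phi$ be any subsequential limit in $L^1_{\rm loc}(\mathbb H)$. It is subharmonic, and $0\le\phi\le\operatorname{Re}\zeta$. It suffices to prove that $\phi\le U$. Indeed, (3.2) then gives the result on compact subsets of $\mathbb H$, while (3.3) and the continuity of $U$ give it near the imaginary axis.

*Step 1: $(\phi-d)^+$ is subharmonic.* Since $M\ell^{-1/\eta}=\eta n$, we have $\lambda(\ell\zeta)/n\to\eta\zeta^{-1/\eta}$ locally uniformly. Put $D_k(\zeta)=e^{\lambda(\ell\zeta)}-1$. The subharmonic functions $n^{-1}\log|D_k|$ are locally uniformly bounded above and converge to $d$ off the rays. By compactness, they converge to $d$ in $L^1_{\rm loc}$.

Every point of $\mathbb H$ is the center of a disk $B\Subset\mathbb H$ on which, for large $k$, the function $\lambda(\ell\zeta)/n$ is bounded and injective, with derivative bounded away from zero. The zeros $\zeta_j$ of $D_k$ in $B$ are then simple, there are $O(n)$ of them, and $|D_k'(\zeta_j)|\ge1$. By hypothesis, $|f_k(\zeta_j)|\le e^{o(n)}$.

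Define

$$s_k(\zeta)=\sum_j\frac{f_k(\zeta_j)}{D_k'(\zeta_j)(\zeta-\zeta_j)},\qquad A_k=\frac{f_k}{D_k}-s_k .$$

The function $A_k$ is analytic in $B$. We have $\int_B|s_k|\le Cne^{o(n)}$, so Jensen's inequality gives $\int_B\log(1+|s_k|)=o(n)$. Since $d\ge0$,

$$\big|n^{-1}\log^+|A_k|-(\phi_k-d)^+\big|\le n^{-1}\log(1+|s_k|)+\big|n^{-1}\log|D_k|-d\big| .$$

Thus $(\phi-d)^+$ is an $L^1(B)$ limit of subharmonic functions, and it agrees almost everywhere with a subharmonic function. The agreement holds everywhere, because every point at which a subharmonic function is finite is a Lebesgue point.

*Step 2: comparison.* The function $\phi-U$ is upper semicontinuous. By Lemma 2.5, its upper limit is at most $0$ on the imaginary axis and at infinity. Suppose that its supremum $t$ is positive. Then $t$ is attained on a nonempty compact set $K\subset\mathbb H$. We show that $K$ is also open, which is impossible.

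Near a point of $K$ off the rays, $\phi-U$ is subharmonic and hence constant.

At a point of $K$ on a ray we have $V\ge0$, so $-V<t$ nearby. The function

$$\max(\phi-U,\,-V)=(\phi-d)^+-V$$

is subharmonic by Step 1 and Lemma 2.5. It has the local maximum $t$ at this point, so it equals $t$ nearby. Therefore $\phi-U=t$ nearby as well. ∎

We now transfer this local bound to the point $z=0$.

**Lemma 3.2.** *Let $p_k$ have degree at most $k$, with $p_k(0)=1$ and $|p_k|\le\varepsilon_k$ on $[\alpha,\beta]$. Suppose that $(p_k/\varepsilon_k)$ is constrained at $\alpha$ and $\beta$ with the same $\eta$ and with length scales $\ell,\tilde\ell\ge0$. Then*

$$\log\frac{\varepsilon_k}{\rho^k}\ge(1+\eta-o(1))\,k\Big(\sqrt\kappa\,\ell^2+\frac{\tilde\ell^2}{\sqrt\kappa}\Big).$$

*Proof.* The function $\Phi=\log|p_k/\varepsilon_k|-kg$ is subharmonic and nonpositive on $\mathbb H$, and $\Phi(\xi_0)=-\log(\varepsilon_k/\rho^k)$. Fix $R\ge1$ and define

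$$h(\xi)=k\ell^2\operatorname{Re}\Big(-\frac{1+\eta}\xi+\frac{C_1R^{1-1/\eta}}{\xi+R\ell}\Big).$$

Suppose that $\ell>0$. On the semicircle $|\xi|=R\ell$, we have $\operatorname{Re}\,(\xi+R\ell)^{-1}=1/(2R\ell)$. Lemma 3.1, Lemma 2.5, and (2.2) therefore give $\Phi\le h$ there for large $k$, with $C_1$ independent of $R$. Also, $h\ge0$ on the imaginary axis and $h\ge-2k\ell^2/|\xi|$ everywhere.

Define $\tilde h$ in the same way, using $\tilde\ell$ and $1/\xi$. The maximum principle on $\{\xi\in\mathbb H:R\ell<|\xi|<1/(R\tilde\ell)\}$ gives

$$\Phi\le h+\tilde h+2Rk(\ell^2\tilde\ell+\tilde\ell^2\ell).$$

If a length scale is zero, the corresponding function vanishes and its semicircle is absent. Evaluate at $\xi_0$, let $k\to\infty$, and then let $R\to\infty$. Since $\eta<1$, we have $R^{1-1/\eta}\to0$. ∎

For $\eta=1/2$ and strengths $\mu$ and $\nu$, the lower bound in Lemma 3.2 is $(\Gamma-o(1))k^{1/3}$. It remains to show that a small residual forces the residual polynomial to be small on $[\alpha,\beta]\cup Z$.

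### 3.2. Worst-case right-hand sides

We test the residual against explicit left eigenfunctions. Let $r_*=\Pi(a-bx)$.

**Lemma 3.3.** *Let $z\in\mathbb C$. Suppose that $\chi$ is Lipschitz, $\chi(\pm1)=1$, and $(a-z)\chi'=-b\chi$ almost everywhere. Put $\psi=-\chi'/b$. Then for every polynomial $p$ and every $r\in\mathcal W_0$,*

$$|p(z)|\,\Big|\int\psi r\Big|\le\|\psi\|\,\|p(\mathcal T)r\|. \tag{3.4}$$

*Moreover, $\int\psi r_*=2$ and $\int\psi\,\Pi\mathcal R^*f=b^{-1}\int f(1-\chi)$.*

*Proof.* We have $\int\psi=0$ and $(a-z)\psi=\chi$. For $v\in\mathcal W_0$ and $u=\mathcal Rv$,

$$\int\psi\,(\mathcal T-z)v=\int\psi\,\big((a-z)u'-bu\big)=\int(\chi u)'=0 .$$

Hence $\int\psi\,p(\mathcal T)r=p(z)\int\psi r$, which gives (3.4). Similarly,

$$\int\psi r_*=\int\psi\,\big(a-z-b(x+1)\big)=\int\big((x+1)\chi\big)'=2 .$$

The last identity follows from $\mathcal R\psi=(1-\chi)/b$. ∎

For $z\in Z$, the lemma applies with

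$$\chi_z(x)=\exp\Big(-b\int_{-1}^xq\Big),\qquad\psi_z=q\chi_z. \tag{3.5}$$

**Theorem 3.4.** *Let $b>0$ be constant and $c=0$. If the essential range of $a$ is $[\alpha,\beta]$, and in particular if $a$ is continuous, then*

$$E_k=\rho^k\exp\big((\Gamma+o(1))k^{1/3}\big).$$

*Proof.* Fix $k$, and let $t_0,\dots,t_k$ be the Chebyshev points of $[\alpha,\beta]$. Each set $\{|a-t_i|<1/j\}$ has positive measure. For each $i$, we can therefore choose a real orthonormal sequence $(v_{i,j})_{j\ge1}$ in $\mathcal W_0$ with $v_{i,j}$ supported in this set.

These sequences tend weakly to zero, and for large $j$ their supports are disjoint for different $i$. Since $\mathcal R$ is compact, $(\mathcal T-t_i)v_{i,j}\to0$. For $r^{(j)}=r_*+\sum_iv_{i,j}$, it follows that

$$\|p(\mathcal T)r^{(j)}\|^2\to N(p)^2:=\|p(\mathcal T)r_*\|^2+\sum_{i=0}^k|p(t_i)|^2,\qquad\|r^{(j)}\|^2\to\|r_*\|^2+k+1 .$$

The form $N^2$ is positive definite on polynomials of degree at most $k$, so the minima subject to $p(0)=1$ also converge. Thus some such polynomial $p_k$ satisfies $N(p_k)\le C\sqrt k\,E_k$.

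Put $\varepsilon_k=CkE_k$ with $C$ large. The Lebesgue constant of the Chebyshev points is $O(\log k)$, so $|p_k|\le\varepsilon_k$ on $[\alpha,\beta]$. Lemma 3.3 gives $|p_k(z)|\le\varepsilon_k\|\psi_z\|$ on $Z$.

For $z\in Z$ we have $\int\operatorname{Re}q=0$, and $q$ is constant on $\{a=\alpha\}$. Hence $\int|\operatorname{Re}q|\le2\int_{\{a>\alpha\}}|q|$. By (3.1) and (3.5), $\log^+\|\psi_z\|=o(|\xi|^{-2})$ as $\xi\to0$ nontangentially through $Z$. The same argument applies at $\beta$.

Thus $(p_k/\varepsilon_k)$ is constrained with $\eta=1/2$, $\lambda=\pm\Lambda$, and strengths $\mu$ and $\nu$. Lemma 3.2 gives the lower bound, and Theorem 2.6 gives the upper bound. ∎

### 3.3. Fixed right-hand sides

The right-hand sides in the last proof are oscillatory and depend on $k$. Simple fixed ones suffice under the following condition:

$$b>0\text{ is constant},\qquad c=0,\qquad a\text{ is Lipschitz},\qquad-b\le a'\le0. \tag{3.6}$$

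The algorithm in [5, Sec. 2.5] modifies $f$ unless $\mathcal R^*f\in\mathcal W_0$, whereas we project. To cover both conventions, we also construct a right-hand side that needs no modification.

Under (3.6), the functions $r_*$ and $\mathcal Tr_*$ are Lipschitz, and $r_*(1)=\alpha-b-\frac12\int a<0$. Define

$$\tau=\frac{(\mathcal Tr_*)(1)}{r_*(1)},\qquad f_*=-\big((\mathcal T-\tau)r_*\big)' .$$

Then $\mathcal R^*f_*=(\mathcal T-\tau)r_*\in\mathcal W_0$. The function $f_*$ is bounded, and it is smooth whenever $a$ is.

**Theorem 3.5.** *Assume (3.6), and suppose that $\operatorname{ess\,inf}f>0$ or $f=f_*$. Then*

$$\|r_k\|=\rho^k\exp\big((\Gamma+o(1))k^{1/3}\big).$$

*Proof.* Let $Z'$ be the set of $z\in(\alpha,\beta)$ that $a$ attains at exactly one point $x_z$. Since $a$ is monotone, only countably many points are excluded. For $z\in Z'$, define

$$\chi_z(x)=\exp\Big(-b\int_{-1}^xq\Big)\quad(x<x_z),\qquad\chi_z(x)=\exp\Big(b\int_x^1q\Big)\quad(x>x_z),$$

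and put $\psi_z=q\chi_z$. Because $a$ is Lipschitz, both integrals diverge at $x_z$. Thus $\chi_z$ extends continuously with $\chi_z(x_z)=0$.

For all $z\in Z\cup Z'$, we have almost everywhere

$$(\log|\chi_z|)'=-b\operatorname{Re}q,\qquad(\log|\psi_z|)'=-(b+a')\operatorname{Re}q .$$

The sign of $\operatorname{Re}q$ is that of the nonincreasing function $a-\operatorname{Re}z$. By (3.6), both moduli first decrease and then increase, so they are bounded by their values at $\pm1$:

$$|\chi_z|\le1,\qquad|\psi_z|\le\max\big(|z-\alpha|^{-1},|z-\beta|^{-1}\big).$$

In particular, $\chi_z$ is Lipschitz, and Lemma 3.3 applies on all of $Z\cup Z'$.

We next bound $\int\psi_zr_0$ from below. If $f=f_*$, then $\int\psi_zr_0=2(z-\tau)$.

Suppose instead that $\operatorname{ess\,inf}f>0$. If $\operatorname{Re}z\le(\alpha+\beta)/2$, then $\operatorname{Re}q\ge1/C$ on the initial interval where $a\ge\beta-\Delta/4$. Hence $|\chi_z(x)|\le e^{-(x+1)/C}$ on that interval. If $\operatorname{Re}z>(\alpha+\beta)/2$, the symmetric bound holds near $x=1$. Therefore, uniformly in $z$,

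$$\operatorname{Re}\int\psi_zr_0\ge b^{-1}\int f\,(1-|\chi_z|)\ge1/C .$$

Since $Z\cup Z'$ is bounded, in both cases we have $|\int\psi_zr_0|\ge|z-\tau|/C$. By (3.4), the GMRES residual polynomial $p_k$ satisfies

$$|p_k(z)(z-\alpha)(z-\beta)(z-\tau)|\le C\|r_k\| \tag{3.7}$$

on $Z\cup Z'$. By continuity, (3.7) also holds on $[\alpha,\beta]$.

By Markov's inequality, $|p_k|$ is at least half of its maximum over $[\alpha,\beta]$ on a subinterval of length $\Delta/(4k^2)$. Somewhere on that subinterval, the cubic factor in (3.7) has modulus at least $k^{-6}/C$. With $\varepsilon_k=Ck^6\|r_k\|$, we obtain

$$|p_k|\le\varepsilon_k\ \text{ on }[\alpha,\beta],\qquad|p_k(z)|\le\varepsilon_k|\operatorname{Im}z|^{-3}\ \text{ on }Z. \tag{3.8}$$

On $Z$ we have $|\operatorname{Im}z|=\operatorname{dist}(z,[\alpha,\beta])$. Thus the last factor is $O(|\xi|^{-6})$ as $\xi\to0$ nontangentially, and similarly at $\beta$. Now (3.1), Lemma 3.2, and Theorem 2.6 give the result. ∎

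For the example in the introduction, $\kappa=2$, $\mu=1$, and $\nu=0$, which proves (1.2). The same asymptotics limit every method that chooses its iterates from these Krylov subspaces.

**Corollary 3.6.** *For any $0<\alpha<\beta$ and $\mu,\nu\ge0$, there is a BVP with these parameters, with $a\in C^\infty[-1,1]$, constant $b$, $c=0$, and $f=1$, such that*

$$\min_{v\in\operatorname{Span}\{r_0,\dots,\mathcal T^{k-1}r_0\}}\|(u-\mathcal Rv)'\|=\rho^k\exp\big((\Gamma+o(1))k^{1/3}\big).$$

*Proof.* Choose $b>\Delta(1+\mu+\nu)/2$. Let $a=\beta$ on an initial interval of length $\nu\Delta/b$, and let $a=\alpha$ on a final interval of length $\mu\Delta/b$. The gap between them is longer than $\Delta/b$. It can therefore be bridged by a smooth, strictly decreasing function with $a'\ge-b$.

The minimum lies between $\|r_k\|/\|\mathcal T\|$ and $\|\mathcal T^{-1}\|\,\|r_k\|$, so Theorem 3.5 applies. ∎

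### 3.4. Analytic coefficients

If $a$ is analytic, then $\Gamma=0$. The loss can nevertheless exceed every power of $k$.

**Theorem 3.7.** *Let $m\ge3$ be an integer, and let*

$$a(x)=\alpha+\Delta\Big(\frac{1-x}2\Big)^m,\qquad b\ge\frac{m\Delta}2\ \text{ constant},\qquad c=0 .$$

*If $\operatorname{ess\,inf}f>0$ or $f=f_*$, then for large $k$,*

$$C^{-1}k^{(m-2)/(3m-2)}\le\log\frac{\|r_k\|}{\rho^k}\le Ck^{(m-2)/(3m-2)}.$$

*Proof.* The upper bound follows from Theorem 2.4. For the lower bound, note that (3.6) holds, and hence so does (3.8). As $t\to0$ with $|\arg t|<\pi$,

$$\Lambda(\alpha-t)=2b\int_0^1\frac{ds}{\Delta s^m+t}=\frac{2\pi b}{m\Delta\sin(\pi/m)}\Big(\frac t\Delta\Big)^{1/m-1}+O(1).$$

Since $t/\Delta=\xi^2/(1-\xi^2)$, the sequence $(p_k/\varepsilon_k)$ is constrained at $\alpha$ with positive strength and $\eta=m/(2m-2)\in(1/2,1)$. The associated length scale is a positive multiple of $k^{-m/(3m-2)}$. Lemma 3.2 with $\tilde\ell=0$ completes the proof. ∎

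For instance, the BVP with $a=1+(1-x)^3/12$, $b=f=1$, and $c=0$ loses a factor $\exp(\Theta(k^{1/7}))$.

## Conclusion

With the indefinite integration preconditioner, operator GMRES retains the Chebyshev rate of the diffusion term up to a factor $\exp((\Gamma+o(1))k^{1/3})$. The constant $\Gamma$ is optimal for every value of its parameters. The loss occurs for smooth coercive problems with $f=1$, and no other choice of iterates from the same Krylov subspaces avoids it. For extrema of order at most $m$, where $m\ge3$ is an integer, the best possible exponent is $(m-2)/(3m-2)$.

These results are asymptotic and concern this preconditioner in exact arithmetic. The matching lower bounds use constant convection and $c=0$, and we do not claim equality for every choice of coefficients. The sharp constant in Theorem 3.7 and the exact loss for $m\le2$ are not determined here.
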